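# Adaptive Sample Complexity of Correlation Detection in Sparse Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Erdős–Rényi graphs on $n$ vertices with constant mean degree $d$ are either independent or have edge correlation $\rho$ under a hidden relabeling. We ask when a tester that chooses its sample adaptively can decide between these cases after inspecting $n^{1-\Omega(1)}$ vertices. For every $d\ge 35$, we prove that this is possible if and only if $d\rho^2>1$, although $d\rho>1$ suffices under full observation. Above the threshold, we use snowball samples grown from vertices of large degree. Below it, every design needs $n/\mathrm{polylog}(n)$ queries, even if one graph is known completely.

## 1 Introduction

Before aligning two unlabeled networks, one would like to know whether they are related at all. Large networks are usually explored by crawling, in which the part already seen determines where to look next. We study whether this freedom lets one detect a relation from a polynomially small fraction of the vertices. We use the model of Pedarsani and Grossglauser [PG11].

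**Definition 1 (Correlated Erdős–Rényi graphs).** Let $\pi^*$ be a uniform permutation of $[n]$. A pair $(\mathbf G_1,\mathbf G_2)$ has law $\mathcal G(n,p,\rho)$ if, given $\pi^*$, the pairs of edge indicators $(\mathbf G_1(e),\mathbf G_2(\pi^*(e)))$ are independent, with $\mathrm{Bernoulli}(p)$ marginals and correlation $\rho$.

The two hypotheses are:

- $\mathcal H_0$: the graphs are independent, each with the Erdős–Rényi law $\mathcal G(n,p)$;
- $\mathcal H_1$: the pair has law $\mathcal G(n,p,\rho)$.

Throughout, $p=d/n$, where $d>1$ and $\rho\in(0,1)$ are constants.

### 1.1 Adaptive graph sampling

Huang and Yang [HY26] studied this problem when one sees an induced subgraph on $s$ random vertices of each graph. They found the sharp threshold for $s$ when the mean degree grows polynomially. Their upper bound extends to $p=d/n$, where it gives $s\approx n/\sqrt{d\rho}$, a constant fraction of the network. They mention exploration-based methods, such as snowball sampling [Goo61], but do not analyze them. The following definition covers these methods.

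**Definition 2 (Sampling design).** A *query* names a vertex of one of the graphs and returns its neighbors in that graph. A *design with budget $q$* makes at most $q$ queries. Each may depend on all earlier answers, from both graphs, and on private coins. The design is *non-adaptive* if its queries depend only on the coins.

Let $\mathcal Q$ and $\mathcal P$ be the laws of the sequence of queries and answers under $\mathcal H_0$ and $\mathcal H_1$. A design *achieves detection* if $\mathsf{TV}(\mathcal P,\mathcal Q)\to1$, that is, if some test has vanishing errors of both types.

### 1.2 Main results

Let $\alpha\approx0.3383$ be Otter's constant, so that there are $O(\alpha^{-j})$ unlabeled trees with $j$ edges [Ott48]. For $d\rho^2\ge1$, define

$$
\theta_-\triangleq 1-\frac{\log(d\rho^2)}{2\log(d\rho)},\qquad
\theta_+\triangleq 1-\frac{\log(d\rho^2)}{4\log(d/\rho)}.
$$

**Theorem 1.** *Fix $\epsilon>0$.*

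*(i) If $d\rho^2>1$, some design with budget $n^{\theta_++\epsilon}$ achieves detection.*

*(ii) Let $\rho<\alpha/2$. There is a constant $C=C(d,\rho)$ such that $\mathsf{TV}(\mathcal P,\mathcal Q)=o(1)$ for every design with budget*

$$
q\le\begin{cases} n/\log^{C}n, & d\rho^2<1,\\[1mm] n^{\theta_--\epsilon}, & d\rho^2\ge1.\end{cases}
$$

*This remains true if the design is given all of $\mathbf G_1$ in advance.*

If $d\ge35$ and $d\rho^2\le1$, then $\rho\le35^{-1/2}<\alpha/2$. Also, $\theta_-=1$ when $d\rho^2=1$. This gives an exact criterion.

**Corollary 1.** *Suppose that $d\ge35$ or $\rho<\alpha/2$. Detection with $n^{1-c}$ queries, for some constant $c>0$, is possible if and only if $d\rho^2>1$.*

For $\rho<\alpha/2$, the number of queries needed for detection is as follows. The entries use Theorem 1, Remark 1 below, and the full-observation results of [DD23, Fen25].

| Correlation | Non-adaptive designs | Adaptive designs |
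|---|---|---|
| $\rho<1/d$ | impossible | impossible |
| $1/d<\rho\le1/\sqrt d$ | $\Theta(n)$ | $n^{1-o(1)}$ |
| $\rho>1/\sqrt d$ | $\Theta(n)$ | between $n^{\theta_--o(1)}$ and $n^{\theta_++o(1)}$ |

In the last row, the saving in the exponent lies between $\frac16\log_d(d\rho^2)$ and $\log_d(d\rho^2)$. For any fixed $\rho$, however small, $\theta_+\to3/4$ as $d\to\infty$.

The quantity $d\rho^2$ arises as follows. Sample $s$ seeds in each graph, and grow $h$ waves from the fraction $d^{-h}$ of them with the largest degrees. This costs about $s$ further queries. Far in the Poisson tail, a large degree in one graph persists in the other with probability $n^{-o(1)}$. Hence about $s^2/(nd^h)$ seeds are expanded in both graphs. Two of them are joined by a common path with probability about $(d\rho)^{2h}/n$. They therefore form a common graph of mean degree about

$$
(s/n)^2(d\rho^2)^h,
$$

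which increases with $h$ exactly when $d\rho^2>1$.

**Remark 1 (Non-adaptive sampling).** For $\rho<\alpha/2$ and every $d$, a non-adaptive design with budget $o(n)$ has $\mathsf{TV}(\mathcal P,\mathcal Q)=o(1)$; see Section 3.3. This includes induced subgraph sampling, so adaptivity is essential in Theorem 1(i).

### 1.3 Related work

*Information-theoretic results.* Detection thresholds under full observation were obtained in [WXY23, DD23]. At constant degree, Feng [Fen25] showed that the threshold is $\rho=\min\{1/d,\sqrt\alpha\}$. The closest works on sampling are [HY25, HY26], which treat induced subgraphs in the Gaussian and Bernoulli models. The lower bounds of [WXY23, Fen25] condition on the intersection graph having few or no cycles. We use a similar event, restricted to the sample.

*Tree statistics and low-degree polynomials.* Subgraph counts were used for detection in [BCL+19], and signed tree counts in [MWXY24]. The orthogonal expansion in Section 3.1 is standard in that literature. Ding, Du and Li [DDL23] pass to a smaller family of polynomials on a good event to prove low-degree hardness. Our projection argument is related, but applies to all tests. For $\rho^2\le\alpha$, correlated Galton–Watson trees admit no one-sided test [GMS24], whereas Theorem 1(i) applies in this range too.

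*Query models and graph matching.* Adaptive detection of planted subgraphs is studied in [RS19, HMP21], and isomorphism testing with neighbor queries in [Gol19, GT23]. Using vertices of large degree as anchors goes back to [BES80] and appears in [DMWX21]. Large neighborhoods are used for seeded matching in [MX20].

### 1.4 Notation

Logarithms are natural unless a base is shown. For $X\subseteq[n]$, let $E_X$ be the set of vertex pairs meeting $X$, and let $G_X$ be the graph formed by the edges of $G$ in $E_X$. Querying $X$ reveals exactly the pairs in $E_X$. Paths have distinct vertices. We write w.h.p. for "with probability $1-o(1)$", and assume that $n$ is large.

## 2 Cycles in an adaptively sampled graph

In this section we show that a random thinning of an adaptive sample is a forest. The reason is that path counts inside the sample grow at rate at most about $\sqrt d$. A similar phenomenon is known for small subgraphs of Ramanujan graphs [Kah95, HMMP24].

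Let $G\sim\mathcal G(n,p)$ be explored by $q\to\infty$ queries, each determined by earlier answers and by randomness independent of $G$. Let $X$ be the queried set. We split each query into *stages*, revealing its new pairs one at a time.

A vertex is *discovered* when it is first queried or first appears as a neighbor. Its *rank* is its position in the order of discovery. An edge that discovers a vertex makes it a child of the queried vertex, and these edges form the *search forest*. Every other revealed edge is a *cross edge*. Both endpoints of a cross edge are discovered before the edge is revealed.

Let $\mathsf D_b(z)$ be the set of descendants $b$ generations below $z$, with $\mathsf D_0(z)=\{z\}$. Put

$$
M\triangleq(1+2d)q,\qquad \delta\triangleq M/n,\qquad K\triangleq\log^2n,\qquad n_b\triangleq\min\{d^b,M\}.
$$

Call a stage *regular* if the following hold for all discovered $z$ and all $b\ge0$:

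- (R1) at most $M$ vertices have been discovered;
- (R2) $|\mathsf D_b(z)|\le Kn_b$;
- (R3) there are at most $K^2(1+\delta n_b)$ ordered pairs $(x,y)$ such that $x\in\mathsf D_b(z)$ and $xy$ is a cross edge.

All these counts are nondecreasing, so every stage preceding a regular stage is regular.

**Lemma 1.** *The final stage is regular w.h.p.*

The proof is in Appendix A.1.

**Proposition 1.** *Fix $\sigma\in(\rho,1)$ and let $\Gamma\triangleq\max_{b\ge0}\sigma^{2b}n_b$. After the exploration, retain each edge of $G_X$ independently with probability $r=\rho+o(1)$. There is a constant $C_0=C_0(d,\rho,\sigma)$ such that, if $M\Gamma\le n/\log^{C_0}n$, the retained graph is a forest w.h.p.*

*Proof.* Let $G^\circ$ be the graph revealed at the last regular stage. Record each step of an oriented path in $G^\circ$ as $\uparrow$ (to the parent), $\downarrow$ (to a child), or $\times$ (along a cross edge). A step $\downarrow$ cannot be followed by $\uparrow$. A path of length $\ell$ with $m$ cross edges therefore has a word

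$$
w=\ \uparrow^{a_0}\downarrow^{b_0}\times\uparrow^{a_1}\downarrow^{b_1}\times\cdots\times\uparrow^{a_m}\downarrow^{b_m}.
$$

There are at most $(\ell+1)^{2m+2}$ such words. We bound the number $N_w$ of paths with word $w$ in two ways.

*A deterministic bound.* There are at most $M$ starting vertices, and upward steps involve no choice. Applying (R3) to each block $\downarrow^{b_i}\times$ and (R2) to the last run gives

$$
N_w\le MK^{2m+2}\,n_{b_m}\prod_{i<m}(1+\delta n_{b_i}).
$$

Counting the same paths from their other ends gives

$$
N_w\le MK^{2m+2}\,n_{a_0}\prod_{i>0}(1+\delta n_{a_i}).
$$

We have $n_b\le\Gamma\sigma^{-2b}$. Since $\delta\Gamma\le1$, also $1+\delta n_b\le2\sigma^{-2b}$. The geometric mean of the two bounds yields

$$
N_w\le M\Gamma(2K^2)^{m+1}\sigma^{-\ell}.\tag{1}
$$

*A first-moment bound.* The cross edges split the path into $m+1$ segments of the search forest, each with a highest vertex. Describe the path by the ranks of these $m+1$ vertices and the labels of the other $\ell-m$ vertices. There are at most $M^{m+1}n^{\ell-m}$ descriptions.

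Fix a description. Call a stage *designated* if the description and the past identify the pair about to be revealed as two consecutive vertices of the path. At most $\ell$ stages are designated.

If the description is realized, each edge of the path is revealed at a designated stage. Indeed, the upper endpoint of a forest edge is already discovered, and its lower endpoint is described by its label. Both endpoints of a cross edge are already discovered. Each designated stage reveals an edge with conditional probability $p$, so the description is realized with probability at most $p^\ell$. Thus

$$
\mathbb E N_w\le M^{m+1}n^{\ell-m}p^\ell=Md^\ell\delta^m.\tag{2}
$$

*Combining the bounds.* Choose constants $\eta,\mu\in(0,1)$ with $rd^\eta/\sigma\le\mu$. Put

$$
\ell_0\triangleq\left\lceil\frac{\log n}{\log(1/\mu)}\right\rceil,\qquad
\Lambda\triangleq2K^2(\ell_0+1)^2=O(\log^6n),\qquad C_0\triangleq7/\eta.
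$$

Since $\Gamma\ge1$, we have $\Lambda\delta^\eta=o(1)$. The geometric mean of (1) and (2), with weights $1-\eta$ and $\eta$, gives

$$
\mathbb EN_w\le M\Gamma(2K^2)^{m+1}(d^\eta/\sigma)^\ell\delta^{\eta m}.
$$

Let $P_\ell$ be the number of paths of length $\ell$ in $G^\circ$. For $\ell\le\ell_0$, summing over words gives

$$
r^\ell\,\mathbb EP_\ell\le M\Gamma\mu^\ell\sum_{m\ge0}\Lambda^{m+1}\delta^{\eta m}\le2M\Gamma\Lambda\mu^\ell.\tag{3}
$$

When a pair $xy$ is revealed, the conditional expected number of new cycles of length $\ell+1$ is $p$ times the current number of $x$–$y$ paths of length $\ell$. Each pair is revealed at most once, and paths never disappear. Hence $G^\circ$ has at most $p\,\mathbb EP_\ell$ such cycles in expectation. A cycle longer than $\ell_0$ contains a path of length $\ell_0$. By (3), the probability that some cycle of $G^\circ$ is retained is at most

$$
p\sum_{\ell<\ell_0}r^{\ell}\,\mathbb EP_\ell+r^{\ell_0}\,\mathbb EP_{\ell_0}
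=O(M\Gamma\Lambda/n)=o(1).
$$

Finally, $G^\circ=G_X$ w.h.p. by Lemma 1. ∎

## 3 Information-theoretic lower bounds

In this section the design is given $\mathbf G_1$ in advance. By adding queries if necessary, we assume that it queries a set $X$ of exactly $q$ vertices of $\mathbf G_2$.

### 3.1 Revealing the shared edges

Let $R$ be obtained by retaining each edge of $\mathbf G_2$ independently with probability

$$
r\triangleq\frac{\rho}{1-(1-\rho)p}.
$$

Under $\mathcal H_0$, take $\mathbf G_1$ independent of $(\mathbf G_2,R)$. Under $\mathcal H_1$, take $\mathbf G_1$ to be the union of $(\pi^*)^{-1}(R)$ and an independent $\mathcal G(n,(1-\rho)p)$ graph. An edge of $\mathbf G_2$ then appears in $\mathbf G_1$ with probability $\rho+(1-\rho)p$, and a non-edge with probability $(1-\rho)p$. This agrees with Definition 1. Write $\mathbb Q$ and $\mathbb P$ for the two extended laws.

Let $\bar G(e)$ and $\bar R(e)$ be the edge indicators of $\mathbf G_1$ and $R$, standardized to have mean zero and variance one. For corresponding pairs under $\mathbb P$, their correlation is $\sqrt{r(1-p)/(1-rp)}=\sqrt\rho$. Thus

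$$
L\triangleq\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}(\mathbf G_1,\mathbf G_2,R)
=\frac1{n!}\sum_\pi\prod_e\bigl(1+\sqrt\rho\,\bar G(e)\bar R(\pi(e))\bigr).
$$

Let $\mathbb H_k$ be the set of isomorphism classes of $k$-edge subgraphs of $K_n$ without isolated vertices. For $H\in\mathbb H_k$, let $N_H$ be its number of copies in $K_n$. Write $\bar G_S=\prod_{e\in S}\bar G(e)$, and similarly $\bar R_S$. Define the vectors

$$
\Phi_k\triangleq\Bigl(N_H^{-1/2}\sum_{S\cong H}\bar G_S\Bigr)_{H\in\mathbb H_k},\qquad
\Psi_k\triangleq\Bigl(N_H^{-1/2}\sum_{S\cong H}\bar R_S\Bigr)_{H\in\mathbb H_k}.
$$

Under $\mathbb Q$ they are independent, and each has orthonormal coordinates. A uniform permutation maps $S$ to a uniform copy of $S$, so expanding the product gives the finite sum

$$
L=1+\sum_{k\ge1}\rho^{k/2}\langle\Phi_k,\Psi_k\rangle.\tag{4}
$$

After the last query, we also reveal $R_X$ to the tester. Let $\mathcal F$ be generated by $\mathbf G_1$, the coins, the answers and $R_X$. The likelihood ratio of this larger observation is $L_{\mathcal F}=\mathbb E_{\mathbb Q}[L\mid\mathcal F]$. Under $\mathbb Q$, the variables $\bar R(e)$ with $e\notin E_X$ keep their product law given $\mathcal F$. Therefore

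$$
\mathbb E_{\mathbb Q}[\Psi_k\mid\mathcal F]=v_k(X,R_X)
\triangleq\Bigl(N_H^{-1/2}\sum_{S\cong H,\ S\subseteq E_X}\bar R_S\Bigr)_{H\in\mathbb H_k}.\tag{5}
$$

### 3.2 A dimension bound for forests

The second moment of (4) is large because $|\mathbb H_k|$ grows superexponentially. When $R_X$ is a forest, however, the vector (5) lies in a fixed subspace of only exponential dimension. Define

$$
\mathcal V_k\triangleq\operatorname{span}\{v_k(X,F):\ |X|=q,\ F\subseteq E_X\text{ is a forest}\}.
$$

**Lemma 2.** *For every $x\in(0,\alpha/2)$, there is a constant $C_x$ such that $\dim\mathcal V_k\le C_xx^{-k}$ for all $n,q,k$.*

*Proof.* Color each vertex according to whether it belongs to $X$. If $R_X=F$ and $S\subseteq E_X$ has $k$ edges, then

$$
\bar R_S=\bigl(rp(1-rp)\bigr)^{-k/2}\sum_{S'\subseteq S\cap F}(-rp)^{k-|S'|}.
$$

The number of copies $S$ of $H$ with $S'\subseteq S\subseteq E_X$ depends only on $n,q,H$ and the colored isomorphism class of $S'$. Consequently,

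$$
v_k(X,F)=\sum_J \mathrm{sub}(J;X,F)\,u_J.
$$

Here $J$ ranges over the unlabeled forests with at most $k$ edges, no isolated vertices, and an arbitrary assignment of two colors to the vertices. The coefficient $\mathrm{sub}(J;X,F)$ counts colored copies of $J$ in $F$. The vectors $u_J$ do not depend on $(X,F)$. Hence $\dim\mathcal V_k$ is at most the number $m_k$ of these forests.

The number $t_j$ of colored trees with $j$ edges is $O((2/\alpha)^j)$. Thus, for $x<\alpha/2$,

$$
\sum_{k\ge0}m_kx^k=\frac1{1-x}\prod_{j\ge1}(1-x^j)^{-t_j}<\infty,
$$

which proves the lemma. ∎

We also need a form of the Schramm–Steif revealment inequality [SS10]. Their argument is given in Appendix A.2.

**Lemma 3.** *Let $k\ge1$ and $g=\langle a,\Psi_k\rangle$, where the vector $a$ is a function of $\mathbf G_1$. Then*

$$
\mathbb E_{\mathbb Q}\bigl[\mathbb E_{\mathbb Q}[g\mid\mathcal F]^2\bigr]\le\frac{2kq}{n}\,\mathbb E_{\mathbb Q}[g^2].
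$$

**Proposition 2.** *If $\rho<\alpha/2$, there is a constant $C_\rho$ such that every design satisfies*

$$
\mathsf{TV}(\mathcal P,\mathcal Q)\le\mathbb Q(R_X\text{ contains a cycle})+C_\rho\sqrt{q/n}.
$$

*Proof.* Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$, and put

$$
g_k\triangleq\langle\Pi_k\Phi_k,\Psi_k\rangle,\qquad
\widetilde L\triangleq1+\sum_{k\ge1}\rho^{k/2}\,\mathbb E_{\mathbb Q}[g_k\mid\mathcal F].
$$

If $R_X$ is a forest, then $v_k(X,R_X)\in\mathcal V_k$ for every $k$. By (4) and (5), $L_{\mathcal F}=\widetilde L$ on this event.

By orthonormality, $\mathbb E_{\mathbb Q}g_k^2=\operatorname{tr}\Pi_k=\dim\mathcal V_k$. Choose $x\in(\rho,\alpha/2)$. Lemmas 2 and 3 give

$$
\mathbb E_{\mathbb Q}|\widetilde L-1|
\le\sum_{k\ge1}\Bigl(\frac{2kq}{n}\,C_x(\rho/x)^k\Bigr)^{1/2}\le C_\rho\sqrt{q/n}.
$$

By data processing and $L_{\mathcal F}\ge0$,

$$
\mathsf{TV}(\mathcal P,\mathcal Q)\le\mathbb E_{\mathbb Q}(1-L_{\mathcal F})_+
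\le\mathbb Q(R_X\text{ contains a cycle})+\mathbb E_{\mathbb Q}|\widetilde L-1|.\qquad∎
$$

### 3.3 Lower bound analysis via thinning

*Proof of Theorem 1(ii).* We may increase $q$ to the integer part of the stated bound, and may assume $\epsilon<\theta_-$ in the second case. Under $\mathbb Q$, the graph $\mathbf G_1$ is independent of $\mathbf G_2$, and the thinning that defines $R$ is independent of the exploration. Proposition 1 therefore applies to $R_X$. By Proposition 2, it suffices to check that $M\Gamma\le n/\log^{C_0}n$.

If $d\rho^2<1$, take $\sigma=d^{-1/2}$. Then $\Gamma=1$, and the condition holds with $C=C_0+1$.

If $d\rho^2\ge1$, take $\sigma\in(\rho,1)$ and define $\zeta\in(0,1)$ by $d^\zeta=\sigma^{-2}$. Since $n_b\le d^{b\zeta}M^{1-\zeta}$,

$$
M\Gamma\le M^{2-\zeta}=M^{2\log(d\sigma)/\log d}.
$$

The last exponent tends to $1/\theta_-$ as $\sigma\downarrow\rho$. Since $M=O(n^{\theta_--\epsilon})$, the condition holds for $\sigma$ close enough to $\rho$. ∎

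To prove Remark 1, condition on the coins, so that $X$ is fixed. A cycle of length $\ell$ in $E_X$ has at least $\ell/2$ vertices in $X$. The expected number of cycles in $R_X$ is thus at most $\sum_{\ell\ge3}(2d\sqrt{q/n})^\ell$. This is $o(1)$ when $q=o(n)$, and Proposition 2 applies.

## 4 Information-theoretic upper bounds

Assume $d\rho^2>1$. Fix constants $c,\eta,\lambda$ with

$$
0<c<\frac1{2\log(d/\rho)},\qquad
0<\eta<\min\Bigl\{1-2c\log\frac d\rho,\ \frac c4\log(d\rho^2)\Bigr\},
$$

and with $1<\lambda<d\rho$ and $2c\log(d\rho/\lambda)\le\eta/4$. Set

$$
h\triangleq\lfloor c\log n\rfloor,\qquad
s\triangleq\bigl\lceil n^{1+\eta}(d\rho^2)^{-h/2}\bigr\rceil,\qquad
D\triangleq\Bigl\lceil\frac{h\log d}{\log\log n}\Bigr\rceil,
$$

$$
q_0\triangleq sn^{\eta/2},\qquad \nu\triangleq\frac{(d\rho)^{2h}}n,\qquad k\triangleq\lceil n^\eta/\nu\rceil.
$$

These choices give

$$
q_0\le n^{1-\eta/2},\qquad \nu=o(1),\qquad D=o(\log n),\qquad D!=d^hn^{o(1)}.\tag{6}
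$$

### 4.1 Sampling via vertices of large degree

Run the following procedure on each graph separately. A vertex is *known* if it is a seed or a neighbor of a queried vertex.

1. In wave $0$, query a uniformly random set of $s$ *seeds*. A seed of degree at least $D$ is a *hub*. Put $B_0(u)=\{u\}$ for each seed $u$.
2. After wave $j$, form the set $B_{j+1}(u)$. It consists of the vertices that were unknown before wave $j$ and have exactly one neighbor queried in that wave, this neighbor lying in $B_j(u)$.
3. For $1\le j\le h$, wave $j$ queries the sets $B_j(u)$ of all hubs $u$.

The sets $B_j(u)$ are pairwise disjoint, and their vertices are not queried before wave $j$. A superscript indicates the graph. Under $\mathcal H_1$, we identify the two vertex sets through $\pi^*$ and put $C_j(u)\triangleq B_j^1(u)\cap B_j^2(u)$.

**Lemma 4.** *Under either hypothesis, w.h.p. at most $q_0$ vertices become known in each graph, and $|B_h(u)|\le d^h\log^2n$ for every hub $u$.*

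The proof is in Appendix A.3. To enforce the budget $2q_0$, we stop and accept $\mathcal H_0$ if either exploration would exceed $q_0$ queries. By Lemma 4, it suffices to analyze the procedure without this rule.

**Proposition 3.** *Under $\mathcal H_1$, w.h.p. at least $k$ vertices $u$ are hubs in both graphs and satisfy $|C_h(u)|\ge\lambda^h$.*

*Proof.* Run the two explorations in parallel. Condition on everything revealed before wave $j$, and suppose that at most $q_0$ vertices are known in each graph. Distinct vertex pairs remain conditionally independent.

Let $w$ be unknown in both graphs. For $x\in C_j(u)$, the pair $xw$ is unrevealed in both graphs, so it is a common edge with probability at least $\rho p$. Now let $x'$ be any vertex queried in wave $j$ of one graph. In the other graph, the pair $x'w$ is either unrevealed or a known non-edge. It is therefore an edge of the first graph with probability at most $p$. It follows that

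$$
\mathbb P\bigl(w\in C_{j+1}(u)\mid\text{past}\bigr)\ge|C_j(u)|\,\rho p\,(1-2q_0p).\tag{7}
$$

These events are conditionally independent over the at least $n-2q_0$ choices of $w$.

*The first wave.* The number of common seeds is hypergeometric with mean $s^2/n\to\infty$, so w.h.p. it is at least $s^2/(2n)$. Call a common seed *strong* if $|C_1(u)|\ge D$. A strong seed is a hub in both graphs.

Given the seeds, the sizes $|C_1(u)|$ are cell counts of a multinomial distribution. By (7), each cell has probability between $(1-o(1))\rho p$ and $p$. By (6), a common seed is therefore strong with probability at least

$$
e^{-2d}\frac{(d\rho/2)^D}{D!}=d^{-h}n^{-o(1)}.
$$

Multinomial counts are negatively associated [JP83], so these events are pairwise negatively correlated. The conditional expected number of strong seeds is at least

$$
\frac{s^2}{2n}\,d^{-h}n^{-o(1)}=kn^{\eta-o(1)}.
$$

By Chebyshev's inequality, there are at least $2k$ strong seeds w.h.p.

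*The later waves.* Fix $\lambda'\in(\lambda,d\rho)$ and a strong seed $u$. While at most $q_0$ vertices are known in each graph, (7) shows that $|C_{j+1}(u)|$ is a sum of independent indicators with mean at least $\lambda'|C_j(u)|$. Chebyshev's inequality gives

$$
\mathbb P\bigl(|C_{j+1}(u)|<\lambda|C_j(u)|\mid\text{past}\bigr)=O(1/|C_j(u)|).
$$

Summing over the first wave at which growth fails, the probability of such a failure is $O(\sum_{j\ge1}\lambda^{1-j}/D)=o(1)$. By Markov's inequality and Lemma 4, w.h.p. at least half of the strong seeds satisfy $|C_h(u)|\ge\lambda^{h-1}D\ge\lambda^h$. ∎

### 4.2 Detection via common edges of the hub graphs

Define the *hub graph* $\mathsf H_i$ on the hubs of $\mathbf G_i$ by joining $u$ and $u'$ whenever $\mathbf G_i$ has an edge between $B_h^i(u)$ and $B_h^i(u')$. Wave $h$ reveals this graph. We scan over partial matchings, as in [HY26], but apply the scan to the hub graphs:

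$$
\mathcal T\triangleq\max_{\phi}\bigl|\{uu'\in E(\mathsf H_1):\ u,u'\in\operatorname{dom}\phi,\ \phi(u)\phi(u')\in E(\mathsf H_2)\}\bigr|.
$$

Here $\phi$ ranges over the injections from $k$-element subsets of $V(\mathsf H_1)$ into $V(\mathsf H_2)$. We set $\mathcal T=0$ if there are none.

**Proposition 4.** *With $\tau=kn^{\eta/2}$, we have $\mathcal Q(\mathcal T\ge\tau)+\mathcal P(\mathcal T<\tau)=o(1)$.*

*Proof.* Condition on everything revealed before wave $h$. In each graph, all pairs inside $\bigcup_uB_h(u)$ are still unrevealed, and different pairs of hubs involve disjoint sets of vertex pairs.

Under $\mathcal H_0$, assume the bound on $|B_h(u)|$ from Lemma 4. The edges of the two hub graphs are then independent, each with probability at most $p_*\triangleq pd^{2h}\log^4n$. By the choice of $\eta$,

$$
p_*^2/\nu=(d/\rho)^{2h}n^{-1+o(1)}\le n^{-\eta}.
$$

For a fixed $\phi$, the number of common edges has mean at most $\binom k2\nu n^{-\eta}\le k$. There are at most $n^{2k}$ choices of $\phi$. The Chernoff bound gives

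$$
\mathcal Q(\mathcal T\ge\tau)\le o(1)+n^{2k}(ek/\tau)^\tau=o(1).
$$

Under $\mathcal H_1$, take $k$ hubs from Proposition 3 and match each to itself. For two of them, the pairs between $C_h(u)$ and $C_h(u')$ are unrevealed in both graphs. At least one is a common edge with probability at least

$$
1-\exp(-\rho p\lambda^{2h})\ge\tfrac12\nu n^{-\eta/4},
$$

by the choice of $\lambda$. These events are independent over pairs of hubs. Hence $\mathcal T$ dominates a binomial variable with mean at least $kn^{3\eta/4}/5$. This mean is much larger than $\tau$, so $\mathcal P(\mathcal T<\tau)=o(1)$. ∎

*Proof of Theorem 1(i).* By Proposition 4, the design achieves detection. Its budget is

$$
2q_0=n^{1-\frac c2\log(d\rho^2)+\frac32\eta+o(1)}.
$$

This is at most $n^{\theta_++\epsilon}$ when $c$ is close enough to $1/(2\log(d/\rho))$ and $\eta$ is small enough. ∎

## 5 Discussion

*Two thresholds.* In the full graph, path counts grow at rate $d$, and the shared edges percolate when $d\rho>1$. Inside a polynomially small adaptive sample, the rate is at most about $\sqrt d$, and the threshold moves to $d\rho^2=1$. This has the form of the Kesten–Stigum condition for reconstruction on trees. Here it is an information-theoretic limit on sampling, with no restriction on computation.

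*Projection of the likelihood ratio.* Proposition 2 replaces the likelihood ratio by a projection that agrees with it whenever the revealed shared edges form a forest. This event needs to be estimated only under the null, where the design has no information about the thinning. For this reason the proof allows arbitrary adaptivity between the two graphs.

*What remains open.* The lower bound requires $\rho<\alpha/2$, so we do not determine the threshold in $\rho$ for small $d$. Above the threshold, we do not close the gap between $\theta_-$ and $\theta_+$. Finally, the sampling procedure is efficient, but we evaluate $\mathcal T$ by exhaustive search and make no claim about polynomial-time tests.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

Given the past, the number of children found by a query is dominated by $\mathrm{Bin}(n,p)$. The number of discovered vertices is thus dominated by $q+\mathrm{Bin}(qn,p)$, which gives (R1) w.h.p.

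Fix a rank, and let $z$ be the vertex of that rank. By adding independent offspring where needed, we can embed its descendants in a Galton–Watson tree with $\mathrm{Bin}(n,p)$ offspring. Let $Z_b$ be the size of generation $b$, so that

$$
\mathbb E[e^{tZ_{j+1}}\mid Z_j]\le\exp\bigl(d(e^t-1)Z_j\bigr).
$$

Put $\kappa=\min\{1,d-1\}/3$, $t_0=\kappa d^{-b}$ and $t_{j+1}=d(e^{t_j}-1)$. We claim that $t_j\le2\kappa d^{j-b}$ for $j\le b$. Since $e^t-1\le te^t$, induction gives

$$
t_j\le\kappa d^{j-b}\exp\Bigl(\sum_{i<j}t_i\Bigr)\le\kappa d^{j-b}e^{2\kappa/(d-1)}\le2\kappa d^{j-b}.
$$

Hence $\mathbb E\exp(\kappa Z_b/d^b)\le e^{t_b}\le2$. By Markov's inequality and a union bound over at most $n^2$ ranks and depths, with probability at least $1-2n^2e^{-\kappa K}$,

$$
|\mathsf D_b(z)|\le Kd^b\quad\text{for all }z\text{ and }b.\tag{8}
$$

This holds for any number of queries. Together with (R1), it implies (R2).

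For (R3), again fix the rank of $z$ and the depth $b$. Consider the stages that reveal a pair of already discovered vertices, at least one of which lies in $\mathsf D_b(z)$. Whether a stage is of this kind is determined by the past. Under (R1) and (R2), there are at most $Kn_bM$ of them. The number of edges found in the first $\lfloor Kn_bM\rfloor$ such stages is dominated by a binomial variable with mean at most $dK\delta n_b$. By the Chernoff bound, it exceeds $\frac12K^2(1+\delta n_b)$ with probability at most $2^{-K^2/2}$. Each edge accounts for at most two ordered pairs. A union bound over ranks and depths completes the proof. ∎

### A.2 Proof of Lemma 3

Work under $\mathbb Q$ and condition on $\mathbf G_1$. Then $g=\sum_{|S|=k}c_S\bar R_S$, where $c_S$ depends only on the isomorphism class of $S$.

Given $\mathcal F$, the function $g$ is a polynomial in the unrevealed variables. Its constant term is $\mathbb E[g\mid\mathcal F]$. For every $k$-edge set $S$ disjoint from $E_X$, the coefficient of $\bar R_S$ is still $c_S$. Parseval's identity gives

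$$
\mathbb E[g^2\mid\mathcal F]\ge\mathbb E[g\mid\mathcal F]^2+\sum_{S\cap E_X=\emptyset}c_S^2.
$$

A graph in $\mathbb H_k$ has at most $2k$ vertices. For any set $X$ of size $q$, at most a fraction $2kq/n$ of its copies meet $X$. The last sum is therefore at least $(1-2kq/n)\sum_Sc_S^2$. Take expectations, use $\mathbb Eg^2=\sum_Sc_S^2$, and average over $\mathbf G_1$. ∎

### A.3 Proof of Lemma 4

Each graph has law $\mathcal G(n,p)$ under both hypotheses and is explored without reference to the other. Let $\xi$ be the degree of a seed. Since $\xi\mathbf 1_{\{\xi\ge D\}}\le D\binom\xi D$, (6) gives

$$
\mathbb E\sum_{u\text{ hub}}|B_1(u)|\le\frac{sDd^D}{D!}=sd^{-h}n^{o(1)}.
$$

Each later wave multiplies this expectation by at most $d$. The expected number of queries is therefore at most $sn^{o(1)}$. Each query makes at most $d$ new vertices known in expectation, so the expected number of known vertices is also at most $sn^{o(1)}$. Markov's inequality proves the first claim. The second follows from $B_h(u)\subseteq\mathsf D_h(u)$ and (8). ∎
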